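# A Finite Trek Rule for the Lyapunov Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state covariances and higher cumulants of a linear stochastic differential equation solve Lyapunov equations. The known trek rules for these equations are infinite expansions when the drift has feedback cycles. We give a trek rule that is a finite sum over self-avoiding treks. It holds for every stable drift matrix, every mixed graph and every cumulant order, and its coefficients are explicit rational functions of the cycle weights. We prove that the resulting fraction is in lowest terms, and we read the irreducible factors of its denominator off the graph. We also determine exactly when Hansen's series over base treks converges absolutely, and we show that it can diverge under its stated hypotheses. For acyclic models we give the coefficients as lattice path sums and as ratios involving a Schur function.

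## 1. Introduction

Let $M=(m_{ij})$ be a real $d\times d$ matrix, let $Z$ be a Lévy process on $\mathbb R^d$ such that $Z_1$ has covariance matrix $C$, and consider
$$\mathrm dX_t=MX_t\,\mathrm dt+\mathrm dZ_t .$$
Suppose that the drift matrix $M$ is *stable*, meaning that its spectrum lies in the open left half-plane. The process then has a steady state, whose covariance matrix satisfies
$$M\Sigma+\Sigma M^T+C=0. \tag{1.1}$$

A trek rule writes $\Sigma_{ij}$ as a sum over certain walks, called treks, in the graph of $(M,C)$. Varando and Hansen (2020) gave such a rule as a limit of infinite series. Boege et al. (2024, Proposition 4.3) gave a finite rule for acyclic graphs with equal diagonal entries in $M$. Our starting point is Theorem 2.5 of Hansen (2025). It states that if $M$ is stable, $\Lambda=M+I$ has spectral radius below $1$ and all $\Lambda_{vv}\in(-1,1)$, then
$$\Sigma_{ij}=\sum_{\tau\in\mathcal T_0(i,j)}2^{-l(\tau)-1}D(\Lambda_{11},\dots,\Lambda_{dd},\tau)\,\omega(M,C,\tau). \tag{1.2}$$
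The sum is over the treks without self-loops, and $l(\tau)$ and $\omega(M,C,\tau)$ are the length and the weight of $\tau$. The sum is infinite whenever a trek meets a feedback cycle, and each coefficient $D$ is itself an infinite series. Recke and Hansen (2026) extend trek expansions to cumulants of any order. Related walk expansions appear in Schwarze and Porter (2021) and, for unequal diagonal entries, in arXiv:2510.19481.

Our main result is Theorem 2.5, which improves (1.2) in three ways.

1. The rule is finite, with closed-form coefficients, for all graphs and all cumulant orders.
2. It assumes nothing but stability. The gain is real: by Theorem 3.2 and Example 3.3, the series (1.2) can diverge even under the hypotheses above.
3. Its denominator is the smallest possible. For every graph, every entry and every fixed noise tensor, we obtain the reduced denominator and its factorization into irreducible polynomials.

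The proof of the formula uses two classical tools. One is the path expansion of a resolvent (Mason, 1956). The other is the use of an annihilating polynomial to solve a linear matrix equation (Jameson, 1968; Hanzon and Peeters, 1996). The third statement is the harder one, and its proof occupies Section 4. To our knowledge it is new even for covariances of acyclic models.

### 1.1. The Lyapunov equation

Fix $k\ge2$, and let $C=(c_{\mathbf a})_{\mathbf a\in[d]^k}$ be a real symmetric tensor. The Lyapunov equation of order $k$ is
$$\mathcal L\Sigma+C=0,\qquad \mathcal L=\sum_{r=1}^k I^{\otimes(r-1)}\otimes M\otimes I^{\otimes(k-r)} .$$
For $k=2$ this is (1.1). If $C$ is the $k$th cumulant of $Z_1$, then $\Sigma$ is the $k$th cumulant of the steady state (Recke and Hansen, 2026, Proposition 1). We have $e^{t\mathcal L}=(e^{tM})^{\otimes k}$, so for stable $M$ the unique solution is
$$\Sigma_{\mathbf i}=\sum_{\mathbf a\in[d]^k}c_{\mathbf a}\int_0^\infty\prod_{r=1}^k(e^{tM})_{i_ra_r}\,\mathrm dt,\qquad \mathbf i=(i_1,\dots,i_k). \tag{1.3}$$

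### 1.2. Graphs

A *mixed graph* $\mathcal G$ on $[d]=\{1,\dots,d\}$ has directed edges, which always include all self-loops. It also has *blunt edges*, which are multisets of $k$ nodes.

**Definition 1.1.** The pair $(M,C)$ is *compatible* with $\mathcal G$ if $m_{vu}\neq0$ only when $u\to v$ is an edge, and $c_{\mathbf a}\ne0$ only when $\{a_1,\dots,a_k\}$ is a blunt edge. We say that $C$ has *full support* if its non-zero entries are exactly those on the blunt edges.

All walks are directed and may consist of a single node. The weight $m_W$ of a walk $W$ is the product of $m_{vu}$ over its steps $u\to v$. A *base walk* uses no self-loop. A *path* repeats no node, and we use the same letter for a path and its node set. A *component* is a strongly connected component of the directed part of $\mathcal G$.

For $U\subseteq[d]$ put $\chi_U(z)=\det(zI-M_{UU})$, with $\chi_\emptyset=1$ and $\chi=\chi_{[d]}$. By the Leibniz formula, the coefficients of $\chi_U$ are integer polynomials in the weights of directed cycles, self-loops included. Block triangularity gives
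$$\chi_U=\prod_{S}\chi_{U\cap S}, \tag{1.4}$$
where $S$ runs over the components. For each component $S$ we label the roots of $\chi_S$ arbitrarily as $\lambda_v$, $v\in S$. The group $\Gamma=\prod_S\mathrm{Sym}(S)$ permutes these labels.

**Example 1.2.** We borrow the running example of Hansen (2025). It has $k=2$, $C=I$ and
$$M=\begin{pmatrix}-1&0.5&0&0.2&0\\-1&-1&0.2&0&0\\0&0&-1&0.5&0\\0&0&0&-1&1\\0&0&1&0&-1\end{pmatrix}.$$
The components are $S=\{1,2\}$ and $T=\{3,4,5\}$, with $\chi_S=(z+1)^2+\frac12$ and $\chi_T=(z+1)^3-\frac12$.

### 1.3. Linear additive noise models

If $X=BX+\varepsilon$, the covariance matrix is $(I-B)^{-1}\Omega(I-B)^{-T}$, where $\Omega$ is the covariance matrix of $\varepsilon$. For these models Draisma, Sullivant and Talaska (2013, Corollary 3.12) replaced the infinite trek rule by a ratio of finite sums over self-avoiding objects. Their denominator is $\det(I-B)^2$. We seek an analogue for the Lyapunov equation. Here the time integral in (1.3) couples the sides of a trek, and the denominator will depend on which components a single trek can visit together.

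## 2. Treks and trek rules

We use treks with $k$ sides, as in Robeva and Seby (2021) and Recke and Hansen (2026).

**Definition 2.1.** A *trek* to $\mathbf i$ is a tuple $\tau=(W_1,\dots,W_k)$ of walks, its *sides*, such that $W_r$ runs from a node $a_r$ to $i_r$ and $\{a_1,\dots,a_k\}$ is a blunt edge. Its weight is
$$\omega(M,C,\tau)=c_{\mathbf a}\prod_{r=1}^k m_{W_r}.$$
It is a *base trek* if all sides are base walks, and it is *self-avoiding* if all sides are paths. Different sides may intersect. The sets of base treks and of self-avoiding treks are denoted $\mathcal T_0(\mathbf i)$ and $\mathcal S(\mathbf i)$.

The set $\mathcal S(\mathbf i)$ is finite. The denominator of our rule is governed by the next notion.

**Definition 2.2.** A *transversal* of $\mathbf i$ is a multiset $J=\{j_1,\dots,j_k\}$ such that some trek to $\mathbf i$ has $j_r$ on its $r$th side for every $r$. Let $\mathcal J(\mathbf i)$ be the set of transversals and $N$ its size. With $\lambda_J=\lambda_{j_1}+\dots+\lambda_{j_k}$, define
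$$q(s)=\prod_{J\in\mathcal J(\mathbf i)}(s-\lambda_J)=\sum_{n=0}^Nq_ns^n .$$

A side that visits a component can make a detour to any node of that component. Hence a transversal remains a transversal when one element is replaced by a node of the same component. In particular, $\Gamma$ acts on $\mathcal J(\mathbf i)$, and
$$q_0=\prod_{O}R_O,\qquad R_O=\prod_{J\in O}(-\lambda_J), \tag{2.1}$$
where $O$ runs over the orbits. The $q_n$ and $R_O$ are symmetric in the roots of each $\chi_S$. They are therefore integer polynomials in the cycle weights, and they do not depend on the labelling.

**Definition 2.3.** For a path $P$ put
$$g_P(z)=\frac{\chi_{[d]\setminus P}(z)}{\chi(z)}=\sum_{n\ge0}\frac{h_n(P)}{z^{n+1}},\qquad f_P(t)=\frac1{2\pi\mathrm i}\oint e^{tz}g_P(z)\,\mathrm dz ,$$
where the series is the expansion at infinity and the contour encloses the spectrum of $M$. For $\tau=(P_1,\dots,P_k)\in\mathcal S(\mathbf i)$ put
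$$p(M,\tau)=\sum_{\substack{n_1,\dots,n_k\ge0\\ n=n_1+\dots+n_k<N}}q_{n+1}\binom{n}{n_1,\dots,n_k}\prod_{r=1}^kh_{n_r}(P_r). \tag{2.2}$$

Since $\chi$ is monic, $h_n(P)$ and $p(M,\tau)$ are also integer polynomials in the cycle weights. The function $f_P$ has Laplace transform $g_P$, and $f_P^{(n)}(0)=h_n(P)$.

The following lemma is Mason's formula together with its inverse Laplace transform.

**Lemma 2.4.** *With sums over the paths $P$ from $a$ to $i$,*
$$\big((zI-M)^{-1}\big)_{ia}=\sum_Pm_P\,g_P(z),\qquad (e^{tM})_{ia}=\sum_Pm_P\,f_P(t).$$

*Proof.* The $(i,a)$ entry of the adjugate of $zI-M$ is the coefficient of the $(a,i)$ entry in the Leibniz expansion of the determinant. In a permutation that uses this entry, the rest of the cycle through it is a path $P$ from $a$ to $i$. If $P$ has $n$ steps, that cycle has sign $(-1)^n$, and the steps contribute $(-1)^nm_P$. The remaining cycles sum to $\chi_{[d]\setminus P}(z)$. This proves the first identity. Multiplying by $e^{tz}$ and integrating around the spectrum gives the second. ∎

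**Theorem 2.5.** *Let $k\ge2$, let $\mathcal G$ be a mixed graph, and let $\mathbf i\in[d]^k$.*

*(i) If $(M,C)$ is compatible with $\mathcal G$ and $M$ is stable, then $q_0\neq0$ and*
$$\Sigma_{\mathbf i}=\sum_{\tau\in\mathcal S(\mathbf i)}K(M,\tau)\,\omega(M,C,\tau),\qquad K(M,\tau)=\int_0^\infty\prod_{r=1}^kf_{P_r}(t)\,\mathrm dt=\frac{p(M,\tau)}{q_0}. \tag{2.3}$$

*(ii) Fix any $C$ with full support, and regard the entries of $M$ on the directed edges as indeterminates. The polynomials $R_O$ in (2.1) are irreducible over $\mathbb C$ and pairwise non-proportional. None of them divides*
$$\sum_{\tau\in\mathcal S(\mathbf i)}p(M,\tau)\,\omega(M,C,\tau).$$
*Thus (2.3) expresses $\Sigma_{\mathbf i}$ in lowest terms, with a denominator of degree $|\mathcal J(\mathbf i)|$.*

Part (ii) is proved in Section 4.

*Proof of (i).* Each $\lambda_J$ has negative real part, so $q_0\ne0$. The contour in Definition 2.3 can be chosen in the open left half-plane, and one contour serves for all matrices near $M$. Hence $f_P$ decays exponentially, locally uniformly in $M$, and the integral $K(M,\tau)$ is continuous in $M$. Substituting Lemma 2.4 into (1.3) gives the finite sum in (2.3).

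It remains to evaluate the integral. Compatible matrices with distinct eigenvalues are dense, because the discriminant of $\chi$ is non-zero at some diagonal matrix. By continuity we may assume that the eigenvalues are distinct.

By (1.4), every pole of $g_P$ is a $\lambda_v$ with $v$ in a component that meets $P$. So $f_P$ is a linear combination of the corresponding functions $e^{\lambda_vt}$. It follows that $F=\prod_rf_{P_r}$ is a linear combination of the functions $e^{\lambda_Jt}$ with $J\in\mathcal J(\mathbf i)$. Therefore $\sum_{n=0}^Nq_nF^{(n)}=0$. Integrating over $(0,\infty)$ gives
$$q_0\int_0^\infty F(t)\,\mathrm dt=\sum_{n=0}^{N-1}q_{n+1}F^{(n)}(0).$$
By the product rule, the right-hand side is (2.2). ∎

For covariances there are three kinds of orbits. They consist of the multisets $\{v,v\}$ within one component, the multisets $\{u,v\}$ with $u\neq v$ within one component, or the multisets $\{u,v\}$ across two given components. Part (ii) then reads as follows.

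**Corollary 2.6.** *Let $k=2$ and let $C$ have full support. Up to a constant, the reduced denominator of $\Sigma_{ij}$ is the product of the following irreducible polynomials, each taken once.*

- *$\det M_{SS}$, for each component $S$ that is met by both sides of some trek to $(i,j)$.*
- *$\Delta_S=\prod_{u<v\text{ in }S}(-\lambda_u-\lambda_v)$, for each such component with $|S|\ge2$.*
- *$\det(M_{SS}\otimes I+I\otimes M_{TT})$, for each unordered pair of distinct components such that some trek to $(i,j)$ meets $S$ on one side and $T$ on the other.*

By Orlando's formula, $\Delta_S$ is the Hurwitz determinant of $\chi_S$ of order $|S|-1$ (Gantmacher, 1959, Chapter XV). The factors change with the order $k$. For a two-cycle with $\chi=z^2+\gamma_1z+\gamma_2$ and at least one blunt edge, $q_0=4\gamma_1\gamma_2$ when $k=2$, while $q_0=9\gamma_2(2\gamma_1^2+\gamma_2)$ when $k=3$.

When $k=2$, each coefficient is also a ratio of two determinants of size at most $d$. The computation is the standard evaluation of a quadratic integral in control theory (see Åström, 1970, Chapter 5).

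**Proposition 2.7.** *Let $M$ be stable and let $\tau=(P,Q)$ be self-avoiding. Let $U$ be the union of the components met by $\tau$, let $n=|U|$, and write*
$$\chi_U(z)=\sum_r\gamma_rz^{n-r},\qquad b(z)=\chi_{U\setminus P}(z)\chi_{U\setminus Q}(-z)=\sum_rb_rz^r,$$
*with $\gamma_r=0$ unless $0\le r\le n$. Let $H=(\gamma_{2r-s})_{r,s=1}^n$. Let $H_\tau$ be $H$ with its first column replaced by $(b_{2n-2},b_{2n-4},\dots,b_0)^T$. Then*
$$K(M,\tau)=(-1)^{n-1}\frac{\det H_\tau}{2\det H}.$$

*Proof.* By (1.4) and Parseval's identity,
$$K(M,\tau)=\frac1{2\pi}\int_{\mathbb R}\frac{b(\mathrm i\xi)}{\chi_U(\mathrm i\xi)\chi_U(-\mathrm i\xi)}\,\mathrm d\xi .$$
Only the even part $b_{\rm ev}$ of $b$ contributes. We look for a polynomial $Y(z)=\sum_{s=1}^nY_sz^{n-s}$ with
$$Y(z)\chi_U(-z)+Y(-z)\chi_U(z)=b_{\rm ev}(z).$$
Comparing coefficients gives $2\sum_s\gamma_{2r-s}(-1)^{n-s}Y_s=b_{2n-2r}$ for $r=1,\dots,n$. Hurwitz's criterion gives $\det H>0$, so $Y$ exists. By Cramer's rule, $Y_1$ is the claimed ratio.

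The even part of the integrand is $Y(z)/\chi_U(z)+Y(-z)/\chi_U(-z)$ at $z=\mathrm i\xi$. The function $Y/\chi_U$ is holomorphic on the closed right half-plane and equals $Y_1/z+O(z^{-2})$ at infinity. Deforming the path to a large semicircle shows that each of the two summands has principal value integral $\pi Y_1$. Hence $K(M,\tau)=Y_1$. ∎

**Example 2.8.** In Example 1.2 there are six self-avoiding treks to $(1,3)$. For their sides,
$$g_P=\frac{(z+1)^{5-|P|}}{\chi_S\chi_T},\qquad g_Q=\frac{(z+1)^{3-|Q|}}{\chi_T}.$$
The weights and coefficients are as follows.

| $P$ | $Q$ | $\omega$ | $11747\,K$ |
|---|---|---|---|
| $3\to2\to1$ | $3$ | $0.1$ | $2650$ |
| $3\to5\to4\to1$ | $3$ | $0.2$ | $2012$ |
| $4\to1$ | $4\to3$ | $0.1$ | $3558$ |
| $4\to3\to2\to1$ | $4\to3$ | $0.025$ | $2558$ |
| $5\to4\to1$ | $5\to4\to3$ | $0.1$ | $2938$ |
| $5\to4\to3\to2\to1$ | $5\to4\to3$ | $0.025$ | $2416$ |

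Thus $\Sigma_{13}=28827/234940\approx0.12270$. For comparison, Hansen (2025, Example 2.6) reports $0.12127$ after $515$ terms of (1.2).

By Corollary 2.6, the reduced denominator of $\Sigma_{13}$ on this graph has three factors: $\det M_{TT}$, $\Delta_T$ and the factor of the pair $\{S,T\}$. Their values here are $-1/2$, $17/2$ and $691/8$, which explains the number $11747=17\cdot691$.

## 3. Base treks and acyclic models

In this section we assume that $\mu_v=-m_{vv}>0$ for all $v$. The hypotheses of (1.2) imply this.

### 3.1. Convergence of the series over base treks

For a base walk $W=(w_0,\dots,w_n)$, let $f^0_W>0$ be the convolution on $(0,\infty)$ of the functions $e^{-\mu_{w_s}t}$, $s=0,\dots,n$. For a base trek define
$$K_0(M,\tau)=\int_0^\infty\prod_{r=1}^kf^0_{W_r}(t)\,\mathrm dt .$$

**Lemma 3.1.** *Let the sides of $\tau$ be $W_r=(w_{r,0},\dots,w_{r,n_r})$. Then*
$$K_0(M,\tau)=\sum_{\pi}\ \prod_{\nu\in\pi}\frac1{\mu_{w_{1,\nu_1}}+\dots+\mu_{w_{k,\nu_k}}}. \tag{3.1}$$
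*Here $\pi$ runs over the lattice paths from $0$ to $(n_1,\dots,n_k)$ that increase one coordinate by $1$ at each step, and $\nu$ runs over all points of $\pi$. If $k=2$ and all $\Lambda_{vv}\in(-1,1)$, then $K_0(M,\tau)$ is the coefficient $2^{-l(\tau)-1}D$ in (1.2).*

*Proof.* Let $f_{r,n}$ be the function $f^0$ of the first $n$ steps of $W_r$, and put $f_{r,-1}=0$. Then
$$f_{r,n}'=-\mu_{w_{r,n}}f_{r,n}+f_{r,n-1},\qquad f_{r,n}(0)=1_{n=0}.$$
Put $K_\nu=\int_0^\infty\prod_rf_{r,\nu_r}\,\mathrm dt$. Integrating the derivative of the product gives
$$\Big(\sum_r\mu_{w_{r,\nu_r}}\Big)K_\nu=1_{\nu=0}+\sum_rK_{\nu-e_r},$$
where $e_r$ is the $r$th unit vector. Iterating this recursion gives (3.1).

For the last claim, let $\sigma_\alpha(W)$ be the complete homogeneous symmetric polynomial of degree $\alpha$ in $\Lambda_{w_0w_0},\dots,\Lambda_{w_nw_n}$. It sums over the ways to insert $\alpha$ self-loops into $W$. Collecting the terms in Definition 2.4 of Hansen (2025) by the number of loops on each side gives
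$$D=\sum_{\alpha,\beta\ge0}2^{-\alpha-\beta}\binom{n_1+n_2+\alpha+\beta}{n_1+\alpha}\sigma_\alpha(W_1)\sigma_\beta(W_2).$$
Expanding the Laplace transform of $f^0_W$ in powers of $(z+1)^{-1}$ gives
$$f^0_W(t)=e^{-t}\sum_{\alpha\ge0}\sigma_\alpha(W)\frac{t^{n+\alpha}}{(n+\alpha)!}.$$
Termwise integration of $f^0_{W_1}f^0_{W_2}$ now yields $2^{-n_1-n_2-1}D$. It is justified because the integral stays finite when each $\Lambda_{vv}$ is replaced by $|\Lambda_{vv}|<1$. ∎

Let $\bar M$ have the same diagonal as $M$ and off-diagonal entries $|m_{uv}|$. For $v$ in a component $S$, let $\beta_v$ be the largest real part of an eigenvalue of $\bar M_{SS}$.

**Theorem 3.2.** *Let $(M,C)$ be compatible with $\mathcal G$. Suppose that $M$ is stable and non-zero on every directed edge, and that $C$ has full support. The series*
$$\sum_{\tau\in\mathcal T_0(\mathbf i)}K_0(M,\tau)\,\omega(M,C,\tau)$$
*converges absolutely if and only if $\beta_{j_1}+\dots+\beta_{j_k}<0$ for every transversal $\{j_1,\dots,j_k\}$ of $\mathbf i$. In that case its sum is $\Sigma_{\mathbf i}$. If all diagonal entries of $C$ are non-zero, it converges absolutely for all $\mathbf i$ if and only if $\bar M$ is stable.*

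*Proof.* Iterating the variation of constants formula around the diagonal part of $M$ gives
$$(e^{tM})_{ia}=\sum_Wm_Wf_W^0(t),\qquad (e^{t\bar M})_{ia}=\sum_W|m_W|f^0_W(t), \tag{3.2}$$
with sums over the base walks from $a$ to $i$. By Tonelli's theorem, the absolute values of the terms of the series add up to
$$\sum_{\mathbf a}|c_{\mathbf a}|\int_0^\infty\prod_r(e^{t\bar M})_{i_ra_r}\,\mathrm dt. \tag{3.3}$$
If this is finite, Fubini's theorem and (1.3) identify the sum as $\Sigma_{\mathbf i}$.

Suppose that there is a walk from $a$ to $i$. The nodes on such walks form a union $U$ of components. Let $\beta=\max_{v\in U}\beta_v$, attained on the component $S$. Then
$$(e^{t\bar M})_{ia}=(e^{t\bar M_{UU}})_{ia}=O(t^de^{\beta t})\qquad\text{as }t\to\infty.$$
Conversely, for $t\ge2$,
$$(e^{t\bar M})_{ia}\ge\sum_{u,v\in S}(e^{\bar M})_{iu}\,(e^{(t-2)\bar M_{SS}})_{uv}\,(e^{\bar M})_{va}\ge\kappa e^{\beta t}$$
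for some $\kappa>0$. Indeed, the outer factors are positive by (3.2), and the entry sum of a non-negative matrix is at least its spectral radius.

Thus (3.3) is finite exactly when, for every $\mathbf a$ at which a trek to $\mathbf i$ starts, the exponents $\beta$ of the $k$ pairs $(a_r,i_r)$ have negative sum. This is the stated condition. For the last claim, $\{v,\dots,v\}$ is a transversal of $(v,\dots,v)$, so the conditions together say that all $\beta_v<0$. ∎

**Example 3.3.** Let
$$M=\begin{pmatrix}-1/4&-1/2\\1/2&-1/4\end{pmatrix},\qquad C=\begin{pmatrix}2&0\\0&1\end{pmatrix}.$$
Then $M$ is stable, $\Lambda$ has spectral radius $\sqrt{13}/4<1$, and $\Lambda_{11}=\Lambda_{22}=3/4$. All hypotheses of (1.2) hold, but $\bar M$ has the eigenvalue $1/4$.

Consider a base trek to $(1,1)$ with side lengths $n_1,n_2$, starting at node $a$. By (3.1), its term has absolute value $2c_{aa}\binom{n_1+n_2}{n_1}$. The terms are unbounded, so the series diverges in every order. Grouping by length does not help: for $n\ge1$, the terms of total length $2n$ add up to $(-4)^n$.

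The finite rule has two terms. Proposition 2.7 gives the correct value,
$$\Sigma_{11}=\tfrac65\cdot2+\tfrac{16}5\cdot\tfrac14=\tfrac{16}5 .$$

Theorem 2.5 of Hansen (2025) therefore needs an additional hypothesis, and Theorem 3.2 gives the exact one for absolute convergence. The argument there bounds $\|\Lambda^n\|$, which controls sums of trek weights but not sums of their absolute values. The acyclic results of that paper are unaffected.

### 3.2. Closed forms for acyclic models

Call the model *acyclic* if every component is a single node. Then $\mathcal T_0(\mathbf i)=\mathcal S(\mathbf i)$ and $g_P=\prod_{v\in P}(z+\mu_v)^{-1}$, so $K=K_0$. Formula (3.1) thus gives each coefficient as a finite sum of positive terms. By Theorem 2.5(ii), the reduced denominator of $\Sigma_{\mathbf i}$ is
$$\prod_{J\in\mathcal J(\mathbf i)}(\mu_{j_1}+\dots+\mu_{j_k})$$
when $C$ has full support. For $k=2$ the lattice path sum collapses to one fraction.

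**Proposition 3.4.** *In an acyclic model, let $\tau=(P,Q)$ have sides with $n$ and $n'$ steps. Define $\eta_r$ by*
$$\sum_r\eta_rt^r=\frac{\prod_{v\in Q}(1+\mu_vt)}{\prod_{u\in P}(1-\mu_ut)},$$
*with $\eta_r=0$ for $r<0$. Then*
$$K(M,\tau)=\frac{\det(\eta_{n'-r+s})_{r,s=1}^{n}}{\prod_{u\in P}\prod_{v\in Q}(\mu_u+\mu_v)} .$$

*Proof.* By continuity we may assume that the $\mu_u$ are distinct. Put $A(z)=\prod_{u\in P}(z-\mu_u)$ and $B(z)=\prod_{v\in Q}(z+\mu_v)$. Partial fractions give $f_P(t)=(-1)^n\sum_ue^{-\mu_ut}/A'(\mu_u)$, and hence
$$K(M,\tau)=(-1)^n\sum_{u\in P}\frac1{A'(\mu_u)B(\mu_u)} .$$
Summing the residues of $z^rB/A$ gives $\sum_u\mu_u^rB(\mu_u)/A'(\mu_u)=\eta_{n'-n+1+r}$ for $r\ge0$. With the Vandermonde matrix $V=(\mu_u^r)_{u\in P,\,0\le r\le n}$, this says
$$T:=(\eta_{n'-n+1+r+s})_{r,s=0}^n=V^T\operatorname{diag}\big(B(\mu_u)/A'(\mu_u)\big)V .$$
The last row of $V^{-1}$ has entries $1/A'(\mu_u)$, so $(T^{-1})_{nn}=(-1)^nK(M,\tau)$. Moreover,
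$$\det T=(-1)^{n(n+1)/2}\prod_{u\in P}B(\mu_u).$$
Reversing the rows shows that the $(n,n)$ cofactor of $T$ is $(-1)^{n(n-1)/2}\det(\eta_{n'-r+s})_{r,s=1}^n$. Dividing the cofactor by $\det T$ gives the claim. ∎

The numerator is the supersymmetric Schur function of the $n\times n'$ rectangle. It is a generating function of tableaux, so its coefficients are non-negative integers (Berele and Regev, 1987).

## 4. Proof of Theorem 2.5(ii)

We show that the eigenvalues have Galois group $\Gamma$, which gives irreducibility. We then show that every transversal contributes a pole. Throughout, $x_v=m_{vv}$, and $y$ is the list of indeterminates on the other directed edges. Put
$$\mathcal A=\mathbb C[x,y],\qquad \mathbb F=\mathbb C(x,y),\qquad \hat{\mathcal A}=\mathbb C(x)[[y]].$$
The ring $\hat{\mathcal A}$ is a complete local domain containing $\mathcal A$.

Modulo $y$, the polynomial $\chi$ has the simple roots $x_v$. By Hensel's lemma it has a unique root $\lambda_v\in\hat{\mathcal A}$ with $\lambda_v\equiv x_v$, and $\chi_S=\prod_{v\in S}(z-\lambda_v)$ for each component $S$. We use this labelling from now on. Distinct multisets $J$ have distinct sums $\lambda_J$, because the sums differ modulo $y$.

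The spectral projections
$$E_v=\prod_{w\ne v}\frac{M-\lambda_wI}{\lambda_v-\lambda_w}$$
have rank one and entries in $\hat{\mathcal A}$. The entry $\epsilon_v=(E_v)_{vv}\equiv1$ is a unit, so
$$(E_v)_{ia}=\epsilon_v\,\phi_v(i)\,\psi_v(a),\qquad \phi_v(i)=(E_v)_{iv}/\epsilon_v,\qquad \psi_v(a)=(E_v)_{va}/\epsilon_v . \tag{4.1}$$

Let $\mathcal H$ be a subgraph containing all nodes and self-loops. Setting the variables outside $\mathcal H$ to zero is a ring homomorphism on $\hat{\mathcal A}$. By the uniqueness in Hensel's lemma, it sends $\lambda_v$, $\phi_v$ and $\psi_v$ to the corresponding objects for $\mathcal H$.

We will use a theorem of Hilbert (see Serre, 1992, Section 4.4). Let $\mathbb K$ have characteristic zero, and let $f\in\mathbb K[z]$ have degree $n\geq2$. Call $f$ *Morse* if $f'$ has $n-1$ distinct roots and $f$ takes distinct values at them. The theorem says that if $f$ is Morse and $w$ is an indeterminate, then $f(z)-w$ has Galois group $\mathrm{Sym}(n)$ over $\mathbb K(w)$.

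**Lemma 4.1.** *The Galois group of $\chi$ over $\mathbb F$, acting on the labels of the roots, is $\Gamma$.*

*Proof.* Call the group $G$. Each $\chi_S$ has coefficients in $\mathbb F$, so $G\subseteq\Gamma$.

We first check, by the usual specialization argument, that $G$ contains the group $G_{\mathcal H}$ of any subgraph $\mathcal H$. With new variables $t_v$, form
$$\Theta=\prod_{\sigma\in G}\Big(z-\sum_vt_v\lambda_{\sigma(v)}\Big).$$
Its coefficients lie in $\mathbb F$ and are integral over $\mathcal A$, so they lie in $\mathcal A$. Its specialization to $\mathcal H$ is therefore fixed by $G_{\mathcal H}$. For $\pi\in G_{\mathcal H}$, it follows that $\sum_vt_v\lambda^{\mathcal H}_{\pi(v)}$ is a root of that specialization. The $\lambda_v^{\mathcal H}$ are distinct, so $\pi\in G$.

Now let $\mathcal H$ consist of the self-loops and one directed cycle on a set $U$ of $n\ge2$ nodes. Then $\lambda_v^{\mathcal H}=x_v$ for $v\notin U$. The other eigenvalues are the roots of $f(z)-w$, where $f=\prod_{v\in U}(z-x_v)$ and $w$ is the weight of the cycle.

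Being Morse is a Zariski open condition on monic polynomials of degree $n$, and $z^n-nz$ satisfies it. The non-leading coefficients of $f$ are algebraically independent, so $f$ is Morse. The parameter field of $\mathcal H$ is purely transcendental over $\mathbb C(x)(w)$. Hilbert's theorem therefore gives $G_{\mathcal H}=\mathrm{Sym}(U)$.

Every edge between distinct nodes of a component lies on such a cycle. So $G$ contains the transposition of its endpoints, and these transpositions generate $\Gamma$. ∎

**Lemma 4.2.** *If there is a walk from $j_r$ to $i_r$ for each $r=1,\dots,k$, then the permanent $\operatorname{per}[\phi_{j_s}(i_r)]_{r,s}$ is non-zero. If there is a walk from $a_r$ to $j_r$ for each $r$, then $\operatorname{per}[\psi_{j_s}(a_r)]_{r,s}\neq0$. Repeated nodes are allowed.*

*Proof.* Consider the families of $k$ walks whose initial nodes form the multiset $\{j_1,\dots,j_k\}$ and whose final nodes form the multiset $\{i_1,\dots,i_k\}$. Choose a family with the fewest steps in total.

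The edges it uses contain no directed cycle. Otherwise, delete one copy of each edge of such a cycle from the multiset of used edges. At every node, out-degree minus in-degree still equals its multiplicity among the $j_r$ minus its multiplicity among the $i_r$. Join the elements common to both multisets by walks without steps. For the others, repeatedly start at a node of positive excess and follow unused edges until a node of negative excess is reached. This produces a family with fewer steps, a contradiction.

Specialize to the acyclic graph $\mathcal H$ formed by the used edges and the self-loops. Then $\lambda_v=x_v$. Taking the residue at $z=x_v$ in the first identity of Lemma 2.4 gives $\epsilon_v=1$ and
$$\phi_v(i)=\sum_{P}m_P\prod_{w\in P\setminus\{v\}}\frac1{x_v-x_w},$$
with the sum over the paths from $v$ to $i$ in $\mathcal H$.

Evaluate these rational functions with all off-diagonal edge weights equal to $1$, and with real $x_v$ strictly decreasing along a topological order of $\mathcal H$. Every $\phi_v(i)$ is then non-negative, and it is positive when $\mathcal H$ has a path from $v$ to $i$. The chosen family supplies a positive term of the permanent, so the permanent is non-zero.

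The second statement is the first one applied to $M^T$ and the reversed graph. ∎

Replacing $M$ by $M-(s/k)I$ replaces $\mathcal L$ by $\mathcal L-sI$. We call this substitution the *shift*. It takes the solution $\Sigma=-\mathcal L^{-1}C$ to $\Sigma(s)=(sI-\mathcal L)^{-1}C$.

**Lemma 4.3.** *If $C$ has full support, then $\Sigma_{\mathbf i}(s)$ has a pole at $s=\lambda_J$ for every $J\in\mathcal J(\mathbf i)$.*

*Proof.* The spectral decomposition of $\mathcal L$ gives
$$(sI-\mathcal L)^{-1}=\sum_{\mathbf j\in[d]^k}\frac{E_{j_1}\otimes\dots\otimes E_{j_k}}{s-\lambda_{j_1}-\dots-\lambda_{j_k}} .$$
Write $J!$ for the product of the factorials of the multiplicities in a multiset $J$. By (4.1) and the symmetry of $C$, the residue of $\Sigma_{\mathbf i}(s)$ at $\lambda_J$ is
$$\frac{\epsilon_{j_1}\cdots\epsilon_{j_k}}{J!}\ \operatorname{per}[\phi_{j_s}(i_r)]\ \sum_{B}\frac{c_B}{B!}\Pi_B,\qquad \Pi_B=\operatorname{per}[\psi_{j_s}(b_r)], \tag{4.2}$$
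where $B=\{b_1,\dots,b_k\}$ runs over the blunt edges.

Since $J$ is a transversal, Lemma 4.2 shows that the first permanent is non-zero and that at least one $\Pi_B$ is non-zero. It remains to exclude cancellation between different blunt edges.

Let $\delta_1,\dots,\delta_d$ be distinct primes and $\delta=\operatorname{diag}(\delta_v)$. The substitution $M\mapsto\delta M\delta^{-1}$ rescales the variables $y$ and defines a $\mathbb C(x)$-linear automorphism of $\hat{\mathcal A}$. It fixes $\chi$, and hence each $\lambda_v$, and it sends $E_v$ to $\delta E_v\delta^{-1}$. It therefore multiplies $\Pi_B$ by
$$\frac{\delta_{j_1}\cdots\delta_{j_k}}{\delta_{b_1}\cdots\delta_{b_k}}.$$
These numbers are distinct for distinct $B$. The non-zero $\Pi_B$ are thus eigenvectors with distinct eigenvalues, so they are linearly independent over $\mathbb C$.

All $c_B$ are non-zero, so the sum in (4.2) is non-zero. Since $\hat{\mathcal A}$ is a domain, the residue is non-zero. ∎

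*Proof of Theorem 2.5(ii).* The shift takes $R_O$ to
$$r_O(s)=\prod_{J\in O}(s-\lambda_J)\in\mathcal A[s].$$
By Lemma 4.1, the Galois group permutes the distinct roots of $r_O$ transitively. So $r_O$ is irreducible over $\mathbb F$. Being monic, it is irreducible in $\mathcal A[s]$.

Suppose that $R_O$ were a product of two non-constant polynomials. Their shifts would factor $r_O$, and the shifts are non-constant, as setting $s=0$ shows. Hence $R_O$ is irreducible. If $R_O$ and $R_{O'}$ are proportional, then so are $r_O$ and $r_{O'}$. They then have the same roots, which forces $O=O'$.

The identity
$$q_0\Sigma_{\mathbf i}=\sum_{\tau\in\mathcal S(\mathbf i)}p(M,\tau)\,\omega(M,C,\tau)$$
holds on the non-empty open set of real stable compatible matrices, so it holds in $\mathbb F$. Suppose that $R_O$ divides the right-hand side. Then $(q_0/R_O)\Sigma_{\mathbf i}\in\mathcal A$. After the shift,
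$$\Sigma_{\mathbf i}(s)\prod_{J\in\mathcal J(\mathbf i)\setminus O}(s-\lambda_J)$$
is a polynomial in $s$. By Lemma 4.3 it has a pole at $\lambda_J$ for each $J\in O$, which is a contradiction. ∎

Hansen (2025) observed that acyclic models have covariances that are polynomial in the off-diagonal drift entries. We can now give the exact condition for this.

**Corollary 4.4.** *Let $C$ have full support. Then $\Sigma_{\mathbf i}$ is a polynomial in the off-diagonal entries of $M$, with coefficients rational in the diagonal entries, if and only if no trek to $\mathbf i$ meets a component with more than one node.*

*Proof.* By Theorem 2.5(ii), the polynomial property holds exactly when $q_0$ does not involve $y$. If all components met by treks are single nodes, then $q_0$ does not involve $y$.

Conversely, suppose that $q_0$ does not involve $y$. Its shift $q(s)$ then equals its own reduction modulo $y$, so it splits over $\mathbb F$. Since each $r_O$ is irreducible, all orbits are singletons. If a trek meets a component $S$, there is a transversal that meets $S$ and whose elements in $S$ are all equal. Its orbit has at least $|S|$ elements, so $|S|=1$. ∎

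## 5. Concluding remarks

The rule (2.3) separates two roles of the graph. Self-avoiding treks supply the monomials, while feedback enters only through coefficients that depend on cycle weights. The transversals determine the denominator exactly. In a strongly connected graph with a blunt edge, every multiset of $k$ nodes is a transversal. Every entry of $\Sigma$ then has a reduced denominator of degree $\binom{d+k-1}{k}$, however sparse the graph is.

Theorem 2.5(ii) treats the drift entries, including the diagonal, as free parameters. Further cancellation can occur in submodels, such as those with equal diagonal entries, although part (i) still applies to them. The number of self-avoiding treks can be exponential in $d$, so the rule is intended for structural and symbolic work. We have not determined the reduced denominators of the minors of $\Sigma$.
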